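\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\ci}{\!\perp\!}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\pv}[2]{\langle #1 , #2 \rangle}

\title{\sc The Limits of Reasoning with Elementary Triplets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semigraphoid, graphoid and compositional graphoid properties are equivalent to rules between elementary triplets with two antecedents. We show that no further sound property admits such a translation. Specifically, take any property that holds for all discrete/strictly positive/regular Gaussian distributions but does not follow from the semigraphoid/graphoid/compositional graphoid properties. Enforcing it over $n$ variables with sound elementary rules requires rules with $\Omega(n)$ antecedents. This bound is attained by some properties, whereas others require $\Theta(n^2)$ antecedents, which is the worst possible. The proof rests on a completeness theorem that contains the classical ones for marginal and for saturated independences.
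\end{abstract}

\section{Introduction}

In this paper, we ask how much reasoning about conditional independence can be done with short rules between elementary triplets, i.e. independences between two single variables. Mat\'u\v{s} showed that semigraphoids correspond bijectively to the sets of elementary triplets that are closed under a rule with two antecedents \cite{Matus1992}. Pe\~na extended the bijection to graphoids and compositional graphoids, and based several operations with independence models on it \cite{Pena}. These three systems are sound for discrete, strictly positive and regular Gaussian distributions, respectively. None of them is complete, and many additional sound properties are known \cite{BBS,LM,Studeny1989,Studeny1992,Studeny2021}. It is thus natural to try to add one of these properties, together with some elementary counterpart, and obtain a fourth bijection.

We prove that this never works. If a sound property does not follow from the corresponding system, then enforcing it over $n$ variables requires elementary rules with $\Omega(n)$ antecedents. This holds even if the rules may depend on $n$, have arbitrary conditioning sets, and be applied any number of times. So the number of antecedents needed is either two or at least linear in $n$. We also give a property for which it is $\Theta(n)$, and one for which it is $\Theta(n^2)$. For the latter, the direct translation provided by \cite[Lemma 3]{Pena} is optimal up to a constant factor.

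The closest earlier results concern finite axiomatizability. Studen\'y proved that no finite set of properties characterizes discrete independence models \cite{Studeny1992}, although every sound property with two antecedents follows from the semigraphoid ones \cite{Studeny1997}. Sullivant proved that there is no finite characterization in the Gaussian case either \cite{Sullivant}. Mat\'u\v{s} proved that discrete models and semimatroids have infinitely many forbidden minors, whereas semigraphoids and graphoids have finitely many \cite{Matus1997}. The negative results among these exhibit particular sequences of ever longer properties, and conclude that short rules do not capture \emph{all} the missing properties. We show that short elementary rules capture \emph{none} of them. Likewise, we extend Mat\'u\v{s}' conclusion to every proper subclass of the semigraphoids that contains the discrete models and is closed under minors and grouping of variables.

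Our main tool is a completeness theorem. Each of the three systems is complete for any set of triplets $I \ci J | K$ that share a set $L$ with $K \subseteq L \subseteq I \cup J \cup K$. The two extreme choices of $L$ give the completeness theorems for marginal independences \cite{GPP} and for saturated independences \cite{GP,Malvestuto}.

Section \ref{sec:preliminaries} fixes the notation and states the problem. Section \ref{sec:completeness} proves the completeness theorem. Section \ref{sec:bounds} proves the bounds and the result on forbidden minors. Section \ref{sec:discussion} discusses what remains open.

\section{Preliminaries}\label{sec:preliminaries}

Let $V$ be a finite set of variables. We write $IJ$ for $I \cup J$ and $I \sd J$ for the symmetric difference, and we treat elements as singletons. The expression $L \setminus IJ$ means $L \setminus (I \cup J)$.

A triplet $I \ci J | K$ consists of three disjoint subsets of $V$. We identify it with $J \ci I | K$, so the symmetry property CI0 holds by convention. A model is a set of triplets, tacitly including those with $I$ or $J$ empty. A triplet $x \ci y | K$ with $x,y \in V$ is elementary, and $x$ and $y$ are its endpoints. It is dominated by $I \ci J | H$ if $x \in I$, $y \in J$ and $H \subseteq K \subseteq IJH$. We denote by $e(\M)$ the elementary triplets dominated by some triplet in $\M$, and by $m(\E)$ the triplets all of whose dominated elementary triplets are in $\E$. We use the properties
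\begin{itemize}
\item[(CI1)] $I \ci J | K L,\ I \ci K | L \Leftrightarrow I \ci J K | L$,
\item[(CI2)] $I \ci J | K L,\ I \ci K | J L \Rightarrow I \ci J | L,\ I \ci K | L$,
\item[(CI3)] $I \ci J | L,\ I \ci K | L \Rightarrow I \ci J | K L,\ I \ci K | J L$,
\end{itemize}
and their elementary counterparts
\begin{itemize}
\item[(ci1)] $i \ci j | k L,\ i \ci k | L \Leftrightarrow i \ci k | j L,\ i \ci j | L$,
\item[(ci2)] $i \ci j | k L,\ i \ci k | j L \Rightarrow i \ci j | L,\ i \ci k | L$,
\item[(ci3)] $i \ci j | L,\ i \ci k | L \Rightarrow i \ci j | k L,\ i \ci k | j L$.
\end{itemize}
Throughout, $c \in \{1,2,3\}$, and CI0-$c$ and ci0-$c$ denote the properties numbered up to $c$. The models satisfying CI0-1/CI0-2/CI0-3 are the semigraphoids/graphoids/compositional graphoids. Let $\PP_1$ be the distributions with finite state spaces, $\PP_2$ the strictly positive ones among them, and $\PP_3$ the regular Gaussian distributions. The model induced by a distribution consists of the conditional independences that hold in it. For a distribution in $\PP_c$, this model satisfies CI0-$c$.

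We rely on two known results. The first is \cite[Lemmas 1 and 3]{Pena}, which extends \cite[Proposition 1]{Matus1992}. For the second, see \cite{Meek,SGS}.

\begin{lemma}\label{lem:bijection}
If $\M$ satisfies CI0-$c$, then $e(\M)$ satisfies ci0-$c$ and $m(e(\M))=\M$. If $\E$ satisfies ci0-$c$, then $m(\E)$ satisfies CI0-$c$ and $e(m(\E))=\E$. Moreover, a semigraphoid contains $i_1 \ldots i_g \ci j_1 \ldots j_h | K$ if and only if it contains the $gh$ triplets $i_s \ci j_t | i_1 \ldots i_{s-1} j_1 \ldots j_{t-1} K$.
\end{lemma}

\begin{lemma}\label{lem:faithful}
For every directed acyclic graph (DAG), there are a strictly positive distribution of binary variables and a regular Gaussian distribution whose independences are exactly the d-separations in the graph.
\end{lemma}

A \emph{rule} over $V$ consists of a set of triplets, the antecedents, and one triplet, the consequent. It is \emph{elementary} if all these triplets are. It is \emph{$c$-sound} if every distribution in $\PP_c$ over $V$ that satisfies the antecedents satisfies the consequent. A \emph{property} $R$ is a rule over a finite set of placeholders. Its instances over $V$ arise by substituting disjoint, possibly empty, subsets of $V$ for the placeholders. A model satisfies $R$ if it is closed under all the instances. We call $R$ \emph{$c$-sound} if all its instances are, and \emph{$c$-derivable} if its consequent is in the CI0-$c$ closure of its antecedents.

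A set $\E$ of elementary triplets over $V$ is \emph{$(c,a)$-closed} if it is closed under every $c$-sound elementary rule over $V$ with at most $a$ antecedents. For $a \geq 2$, such a set satisfies ci0-$c$. We define the \emph{arity} of a $c$-sound property $R$ as
\[
a_c(R,n) = \min \{ a \geq 2 : m(\E) \text{ satisfies } R \text{ for all $(c,a)$-closed $\E$ over $n$ variables} \}.
\]
Thus, any system of sound elementary rules that enforces $R$ over $n$ variables and whose rules have at most $a \geq 2$ antecedents has $a \geq a_c(R,n)$. An extension of the bijection in Lemma \ref{lem:bijection} to $R$ by finitely many sound schemas like ci1-3 would make $a_c(R,n)$ bounded.

\begin{example}\label{ex:properties}
Consider the properties
\begin{itemize}
\item[$(R_1)$] $A \ci B | C,\ A \ci C | D,\ A \ci D | B \Rightarrow A \ci C | B$,
\item[$(R_2)$] $A \ci B | \emptyset,\ A \ci B | CD,\ C \ci D | A,\ C \ci D | B \Rightarrow C \ci D | \emptyset$.
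\end{itemize}
The first comes from \cite{SW,Studeny1992} and the second from \cite{Studeny1989}. Conditional mutual information $\iota$ is finite and non-negative on $\PP_c$, vanishes exactly at independences, and satisfies
\begin{gather*}
\iota(A;B|C)+\iota(A;C|D)+\iota(A;D|B) = \iota(A;C|B)+\iota(A;D|C)+\iota(A;B|D),\\
\begin{split}
&\iota(A;B)+\iota(A;B|CD)+\iota(C;D|A)+\iota(C;D|B)\\
&\qquad = \iota(C;D)+\iota(C;D|AB)+\iota(A;B|C)+\iota(A;B|D).
\end{split}
\end{gather*}
So both properties are $c$-sound for every $c$, and remain so if a common set is added to all their conditioning sets. Neither is $c$-derivable. To see it, regard the placeholders as variables, note that ci1-3 apply to no pair of antecedents, and use Lemma \ref{lem:bijection}.
\end{example}

\section{Completeness}\label{sec:completeness}

We call $L$ a \emph{pivot} of $I \ci J | K$ if $K \subseteq L \subseteq IJK$ or, equivalently, $K = L \setminus IJ$. In this section, we show that CI0-$c$ is complete for triplets with a common pivot. We first describe the distributions that serve as counterexamples.

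\subsection{Chains}

A \emph{chain} over $V$ is a sequence $B_0, \ldots, B_r$ of disjoint non-empty subsets of $V$, with $r \geq 0$, each labelled as a \emph{copy block} or a \emph{parity block}. Every chain is a 1-chain. It is a 2-chain if its copy blocks are singletons, and a 3-chain if all its blocks are singletons.

Given $x \ci y | K$, a copy block $B$ is \emph{open} if $B \cap K = \emptyset$, and a parity block $B$ is \emph{open} if $B \subseteq xyK$. The chain \emph{connects} $x \ci y | K$ if $x$ and $y$ lie in blocks of the chain, possibly the same, and these blocks and all those between them are open. Note that if the copy blocks lie inside a set $L$ and the parity blocks lie outside it, then
\begin{equation}\label{eq:open}
B \text{ is open for } x \ci y | K \text{ if and only if } B \subseteq xy(K \sd L).
\end{equation}

\begin{lemma}\label{lem:chain}
For every $c$-chain $B_0, \ldots, B_r$ over $V$, there is a distribution in $\PP_c$ over $V$ such that (i) every elementary triplet not connected by the chain holds, and (ii) every connected triplet $x \ci y | K$ with $x \in B_0$ and $y \in B_r$ fails.
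\end{lemma}

\begin{proof}
Build a DAG with nodes $z_0, \ldots, z_r$ as follows. For $0 \leq s < r$, add $z_s \rightarrow z_{s+1}$ if $B_s$ is a copy block, and add $z_s \leftarrow h_s \rightarrow z_{s+1}$ with a new node $h_s$ otherwise. The DAG is a path. An interior node $z_s$ is a collider exactly when $B_s$ is a parity block, and colliders have no children. Take a distribution from Lemma \ref{lem:faithful}, binary if $c \leq 2$ and Gaussian if $c=3$. If $r=0$ and $c \leq 2$, let $z_0$ equal 1 with probability $1/3$.

Set every variable in a copy block $B_s$ equal to $z_s$. Do the same for singleton parity blocks. Let the variables in a larger parity block $B_s$ be uniform bits subject to their sum modulo 2 being $z_s$, using fresh randomness for each block. Let the variables outside the chain be independent uniform bits or standard Gaussians. By the definition of a $c$-chain, the resulting distribution over $V$ is in $\PP_c$.

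Consider a triplet $x \ci y | K$. If $x$ is outside the chain or in a parity block that is not open, then $x$ is independent of $yK$. If $x$ is in a copy block that is not open, then $x$ is a function of $K$. In either case the triplet holds, and similarly for $y$. So assume that $x \in B_a$ and $y \in B_b$ with $a \leq b$, and that both blocks are open.

Suppose that $a<b$. Let $S$ consist of the nodes $z_s$ such that $B_s$ is a copy block that meets $K$ or a parity block contained in $K$. Observing $K$ amounts to observing $S$ and some noise independent of $z_0, \ldots, z_r$. Given $K$, the variables $x$ and $y$ are bijective functions of $z_a$ and $z_b$. Hence $x \ci y | K$ fails if and only if $z_a$ and $z_b$ are d-connected given $S$, i.e. if and only if all the blocks between $B_a$ and $B_b$ are open.

Suppose that $a=b$. Then the triplet is connected, and we only need to show that it fails when $r=0$. In this case, $z_0$ is independent of $K$. For a copy block, $x=y=z_0$. For a parity block, $x$ and $y$ are each uniform given $K$ but their sum is not. In both cases the triplet fails.
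\end{proof}

\subsection{Pivots}

Given a model $\M$ and a set $L$, we write $\pv{I}{J}$ to mean that $I \ci J | L \setminus IJ$ is in $\M$. The following lemma extracts a chain from the failure of such statements.

\begin{lemma}\label{lem:extract}
Let $\M$ satisfy CI0-$c$, let $L, D \subseteq V$, and let $i,j \in D$ be distinct. Assume that there is no partition $D=IJ$ with $i \in I$, $j \in J$ and $\pv{I}{J}$. Then there is a $c$-chain $B_0, \ldots, B_r$ with $i \in B_0$ and $j \in B_r$, with copy blocks inside $D \cap L$ and parity blocks inside $D \setminus L$, such that
\begin{itemize}
\item[$(*)$] whenever $\pv{I}{J}$, no union of consecutive blocks is contained in $IJ$ and meets both $I$ and $J$.
\end{itemize}
\end{lemma}

\begin{proof}
Call $L$ and $V \setminus L$ the two sides. Call a set indecomposable if it has no partition into non-empty sets $I$ and $J$ with $\pv{I}{J}$.

\medskip
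\noindent\underline{Five facts}

\begin{enumerate}
\item\label{f:sub} $\pv{I}{J}$ implies $\pv{I'}{J'}$ for all $I' \subseteq I$ and $J' \subseteq J$.

By CI1, we can condition on the removed elements that are in $L$ and drop the other removed elements.

\item\label{f:sides} $\pv{I}{J \cap L}$ and $\pv{I}{J \setminus L}$ imply $\pv{I}{J}$.

With $H = L \setminus IJ$, the assumptions read $I \ci J \cap L | H$ and $I \ci J \setminus L | (J \cap L) H$, so CI1 applies.

\item\label{f:cross} If $I$ lies on one side and $JJ'$ on the other, then $\pv{I}{J}$, $\pv{I}{J'}$ and $\pv{J}{J'}$ imply $\pv{I}{JJ'}$.

Let $H = L \setminus IJJ'$. If $JJ' \subseteq L$, the assumptions read $I \ci J | J'H$, $I \ci J' | JH$ and $J \ci J' | H$. The first and third give $I \ci J | H$, which with the second gives $I \ci JJ' | H$. If $I \subseteq L$, they read $I \ci J | H$, $I \ci J' | H$ and $J \ci J' | IH$. The last two give $I \ci J' | JH$, which with the first gives $I \ci JJ' | H$.

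\item\label{f:axiom} If $c \geq 2$ and $JJ' \subseteq L$, or if $c=3$ and $JJ' \subseteq V \setminus L$, then $\pv{I}{J}$ and $\pv{I}{J'}$ imply $\pv{I}{JJ'}$ for disjoint $J$ and $J'$.

This is CI2 or CI3, respectively, followed by CI1.

\item\label{f:parts} Every set $S$ has a partition into indecomposable parts such that $\pv{I}{J}$ for all disjoint unions of parts $I$ and $J$.

Let $H = L \setminus S$. Take a partition with as many non-empty parts as possible such that $I \ci S \setminus I | H$ for every union of parts $I$. By fact \ref{f:sub}, we only have to show that the parts are indecomposable. Assume that a part $B$ splits into non-empty sets with $\pv{B'}{B''}$, i.e. $B' \ci B'' | HT$ where $T = (S \setminus B) \cap L$. Since $B' \ci T | H$, CI1 gives $B' \ci B'' | H$. Let $I$ and $J$ be unions of parts that partition $S \setminus B$. From $BI \ci J | H$ we get $B' \ci J | B''H$, and hence $B' \ci B''J | H$. From $I \ci BJ | H$ we get $I \ci B''J | B'H$, and hence $B'I \ci B''J | H$. So we can replace $B$ with $B'$ and $B''$, which contradicts maximality.
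\end{enumerate}

\noindent\underline{The graph of blocks}

Partition each of $D \cap L$ and $D \setminus L$ into blocks. Use singletons if fact \ref{f:axiom} applies to that side, and the partition in fact \ref{f:parts} otherwise. All the blocks are indecomposable. Join two blocks $B$ and $B'$ by an edge if $\pv{B}{B'}$ does not hold. We claim that $\pv{I}{J}$ whenever $I$ and $J$ are disjoint unions of blocks with no edge between them.

By fact \ref{f:sides} and symmetry, we may assume that each of $I$ and $J$ lies on a single side. For any two disjoint unions of blocks $I'$ and $J'$, each on a single side,
\begin{equation}\label{eq:merge}
\pv{I'}{B} \text{ for all blocks } B \subseteq J' \text{ implies } \pv{I'}{J'}.
\end{equation}
Indeed, if fact \ref{f:axiom} applies to the side of $J'$, we add the blocks of $J'$ one at a time. If it does not and $I'$ is on the same side as $J'$, we use fact \ref{f:parts}. In the remaining case, we add the blocks one at a time by fact \ref{f:cross}, whose third assumption is supplied by fact \ref{f:parts}. Now, (\ref{eq:merge}) gives $\pv{B}{J}$ for every block $B \subseteq I$. A second application, with $I'=J$ and $J'=I$, proves the claim.

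\medskip
\noindent\underline{The chain}

The blocks of $i$ and $j$ are in the same connected component of the graph. Otherwise, the claim applied to the component of $i$ and the rest of $D$ contradicts the assumption of the lemma. Let $B_0, \ldots, B_r$ be a path between these blocks. Label those inside $L$ as copy blocks and the others as parity blocks. This is a $c$-chain. If $(*)$ failed, then $I$ and $J$ would either split a block or contain one each of two consecutive blocks. By fact \ref{f:sub}, the former contradicts indecomposability and the latter contradicts the presence of an edge.
\end{proof}

\begin{theorem}\label{the:pivot}
If the triplets in a set $\Sigma$ have a common pivot, then the CI0-$c$ closure of $\Sigma$ is the model induced by some distribution in $\PP_c$.
\end{theorem}

\begin{proof}
Let $L$ be the pivot, $\M$ the closure, and $\M_L$ the triplets in $\M$ with pivot $L$. Let $\tau = x \ci y | K$ be outside $e(\M_L)$, and let $D = xy(K \sd L)$. For any partition $D=IJ$ with $x \in I$ and $y \in J$, the triplet $I \ci J | L \setminus D$ dominates $\tau$, and so it is not in $\M$. Hence Lemma \ref{lem:extract} provides a chain from $x$ to $y$, which connects $\tau$ by (\ref{eq:open}). If $x' \ci y' | K'$ is dominated by a triplet $I \ci J | L \setminus IJ$ in $\M_L$, then $x'y'(K' \sd L) \subseteq IJ$. So the chain does not connect it, by (\ref{eq:open}) and $(*)$.

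Lemma \ref{lem:chain} now gives $p_\tau \in \PP_c$ that violates $\tau$ and satisfies $e(\M_L)$. Then $p_\tau$ satisfies $\Sigma$, and hence $\M$. In particular, $e(\M) = e(\M_L)$.

\medskip
\noindent\underline{Proof for $c \leq 2$}

Sample all the $p_\tau$ independently, and let each variable be the tuple of its values. A triplet holds in this product if and only if it holds in every $p_\tau$, and strict positivity is preserved. So the product induces $\M$ by Lemma \ref{lem:bijection}. If there is no $\tau$, take independent variables.

\medskip
\noindent\underline{Proof for $c=3$}

Let $G$ be the graph over $V$ that joins $x$ and $y$ when $\pv{x}{y}$ does not hold. Then $x \ci y | K$ is outside $\M$ if and only if $G$ has a path from $x$ to $y$ whose interior is in $K \sd L$. Indeed, the chain above is such a path. Conversely, such a path prevents any triplet in $\M_L$ from dominating $x \ci y | K$, by fact \ref{f:sub}.

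Turn $G$ into a DAG by replacing each edge between $u$ and $v$ with $u \rightarrow s_{uv} \leftarrow v$ if $u,v \in L$, with $u \leftarrow h_{uv} \rightarrow v$ if $u,v \notin L$, and with $u \rightarrow v$ if $u \in L$ and $v \notin L$. The nodes in $L$ have no parents and those in $V \setminus L$ have no children. So a path between $x$ and $y$ is d-connecting given $K$ and all the nodes $s_{uv}$ if and only if its interior nodes from $V$ are in $K \sd L$. Take a Gaussian distribution from Lemma \ref{lem:faithful}, condition on any values of the nodes $s_{uv}$, and marginalize the nodes $h_{uv}$. The result is regular and induces $\M$.
\end{proof}

The choice $L = \emptyset$ corresponds to marginal triplets and $L=V$ to saturated triplets. Parity and copy distributions are the classical counterexamples for these two cases \cite{GPP,GP,Malvestuto}, and a chain links several of them. The theorem also covers sets such as $\{1 \ci 2 | 3,\ 1 \ci 4 | 23,\ 4 \ci 5 | 123\}$, with pivot $123$, whose triplets share neither their conditioning set nor their variables. For $c=3$, the DAG in the proof encodes an ancestral graph \cite{RS}, and that case is closely related to the pairwise Markov properties in \cite{SL}.

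\section{Bounds}\label{sec:bounds}

In this section, we replace every variable of a model with a large group of variables. We show that short elementary rules can derive nothing from the result, and we deduce the bounds on the arity.

\subsection{Switches}

The following lemma confines the dependences of a discrete distribution to one prescribed conditioning pattern of some additional variables. It borrows from secret sharing the idea of distributing a separate value to each set of participants \cite{ISN}.

\begin{lemma}\label{lem:switch}
Let $c \leq 2$, let $X$ and $U$ be disjoint, let $C \subseteq U$, and let $p \in \PP_c$ be a distribution over $X$. There is $p' \in \PP_c$ over $XU$ such that, for every elementary triplet $x \ci y | K$ over $X$ and every $S \subseteq U$, the triplet $x \ci y | KS$ fails in $p'$ if and only if $S=C$ and $x \ci y | K$ fails in $p$.
\end{lemma}

\begin{proof}
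We make the variables in $X$ mutually independent given any value of any $S \neq C$. Given any value of $C$, they will follow $p$ up to a relabelling of the states of each variable. This implies the lemma.

The variables in $U$ start as constants and gain coordinates as follows. To \emph{share} a finite random variable $\lambda$ among a non-empty set $S \subseteq U$, identify its states with a cyclic group and append one coordinate to each $u \in S$, these coordinates being uniform subject to their sum being $\lambda$. Conditioning on $S$ then amounts to conditioning on $\lambda$ and on the old value of $S$. If $S' \not\supseteq S$, then the new coordinates in $S'$ are independent of all the old variables, so the distribution of $X$ given $S'$ does not change. Sharing preserves strict positivity if $\lambda$ has full support given all the old variables.

If $C = \emptyset$, let $X$ follow $p$. Otherwise, identify the state space $\Omega$ of $X$ with a product of cyclic groups, one per variable. Let $X = \xi + \rho$, where $\xi$ follows $p$ and $\rho$ is independent and uniform, and share $\rho$ among $C$. Then $X$ is a translate of $\xi$ given $C$, and uniform given any $S \not\supseteq C$. The joint distribution is in $\PP_c$.

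Next, process the sets $S \supsetneq C$ in order of increasing size. Let $q_s$ be the current distribution of $X$ given the value $s$ of $S$. We write
\[
q_s = \sum_{\lambda \in \Omega} \pi_s(\lambda) \, \nu_\lambda
\]
where $\pi_s$ is a distribution and each $\nu_\lambda$ is a product distribution. For $c=1$, let $\nu_\lambda$ be the point mass at $\lambda$. For $c=2$, let $\nu_\lambda$ be obtained from $\lambda$ by resampling each coordinate uniformly, independently and with probability $\varepsilon>0$. The stochastic matrix with rows $\nu_\lambda$ tends to the identity as $\varepsilon \rightarrow 0$, and $q_s$ is strictly positive. So, for small $\varepsilon$, the equation has a solution $\pi_s$ that is a strictly positive distribution.

Given the current variables, with $X=\omega$ and $S=s$, draw $\lambda$ with probability $\pi_s(\lambda) \nu_\lambda(\omega) / q_s(\omega)$ and share it among $S$. The joint distribution stays in $\PP_c$, and $X$ given $S$ now follows $\nu_\lambda$. This step does not affect $C$, the sets that do not contain $C$, or the sets processed earlier, because none of them contains $S$.
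\end{proof}

\subsection{Blow-ups}

Let $\M$ be a model over $V$. Let $W$ be the union of disjoint non-empty groups $W_v$ with $v \in V$, and let $W_I = \bigcup_{v \in I} W_v$. The \emph{blow-up} of $\M$ is
\[
\E = e(\{ W_I \ci W_J | W_H : I \ci J | H \text{ is in } \M \}).
\]
In the opposite direction, the \emph{factor} of a model $\mathcal{N}$ over $W$ consists of the triplets $I \ci J | H$ such that $W_I \ci W_J | W_H$ is in $\mathcal{N}$. Factors and expansions of semigraphoids were introduced by Mat\'u\v{s} \cite{Matus2004}, and the blow-up is a construction in that spirit.

\begin{theorem}\label{the:blowup}
Let $\M$ satisfy CI0-$c$ over $k$ variables, and let $\E$ be a blow-up of $\M$ whose groups have at least $t \geq 2k$ elements each. Then $\M$ is the factor of $m(\E)$, and $\E$ is $(c,t-2k)$-closed.
\end{theorem}

\begin{proof}
The factor clearly contains $\M$. Conversely, let $W_I \ci W_J | W_H$ be in $m(\E)$, and let $I \ci J | H$ dominate $i \ci j | K$. For $x \in W_i$ and $y \in W_j$, the triplet $x \ci y | W_K$ is in $\E$. By the definition of $\E$, some triplet in $\M$ then dominates $i \ci j | K$. So $I \ci J | H$ is in $m(e(\M)) = \M$.

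Now, let $\A \subseteq \E$ with $|\A| \leq t-2k$, and let $\tau = x \ci y | K$ be outside $\E$. We have to find a distribution in $\PP_c$ that satisfies $\A$ and violates $\tau$. Every triplet in $\E$ has its endpoints in different groups. So, if $x$ and $y$ are in the same group, it suffices to apply Lemma \ref{lem:chain} to the chain $x,y$ of two singleton blocks. Assume hereinafter that $x \in W_i$ and $y \in W_j$ with $i \neq j$.

\medskip
\noindent\underline{Choosing a pivot}

Each group has at least $t - |\A| - 1 \geq 2k-1$ variables that are not endpoints of $\tau$ or of any triplet in $\A$. Choose $k$ of them that are all inside $K$ or all outside $K$, and call this set $U_v \subseteq W_v$. Let
\[
U = \bigcup_{v \in V} U_v, \qquad L = \{ v : U_v \subseteq K \}, \qquad D = \{i,j\} \cup \{ v : W_v \text{ meets } K \sd W_L \}.
\]
Let $w_i = x$ and $w_j = y$. For every other $v \in D$, choose $w_v \in W_v \cap (K \sd W_L)$. None of these variables is in $U$, because $U$ avoids $x$, $y$ and $K \sd W_L$.

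The sets $K$ and $W_L$ agree outside $W_D$. So, for any partition $D=IJ$ with $i \in I$ and $j \in J$, the triplet $W_I \ci W_J | W_{L \setminus D}$ dominates $\tau$, and therefore $\pv{I}{J}$ does not hold. Take the chain over $V$ given by Lemma \ref{lem:extract}, and replace each $v$ in it with $w_v$. The result is a $c$-chain $\Gamma$ over $W \setminus U$, with copy blocks inside $W_L$ and parity blocks outside $W_L$. It connects $\tau$ by (\ref{eq:open}). We claim that
\begin{equation}\label{eq:far}
\text{if $\Gamma$ connects a triplet $x' \ci y' | K'$ in $\E$, then $U_v \subseteq K \sd K'$ for some $v$.}
\end{equation}
To see it, let $W_I \ci W_J | W_H$ dominate $x' \ci y' | K'$, with $I \ci J | H$ in $\M$. If $L$ were a pivot of $I \ci J | H$, then $x'y'(K' \sd W_L) \subseteq W_{IJ}$. By (\ref{eq:open}), all the blocks from that of $x'$ to that of $y'$ would lie in $W_{IJ}$, contradicting $(*)$. So there is $v \in H \setminus L$, and then $U_v \subseteq K' \setminus K$, or there is $v \in L \setminus IJH$, and then $U_v \subseteq K \setminus K'$.

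\medskip
\noindent\underline{Proof for $c \leq 2$}

Apply Lemma \ref{lem:chain} to $\Gamma$ over $X = W \setminus U$, and then Lemma \ref{lem:switch} with $C = K \cap U$. The resulting distribution violates $\tau$. Every triplet $x' \ci y' | K'$ in $\A$ has its endpoints in $X$. By (\ref{eq:far}), either $\Gamma$ does not connect it or $K' \cap U \neq C$. In both cases it holds.

\medskip
\noindent\underline{Proof for $c=3$}

Now $\Gamma$ consists of at most $k$ singletons. Between every two consecutive ones, insert $k$ singleton blocks, one from each set $U_v$. No variable needs to be used twice, since $|U_v|=k$. Label an inserted variable as a parity block if it is in $K$, and as a copy block otherwise. The new chain $\Gamma'$ connects $\tau$.

Suppose that $\Gamma'$ connects a triplet $x' \ci y' | K'$ in $\A$. Since $x', y' \notin U$, they form two different blocks of $\Gamma$, and $\Gamma$ connects the triplet too. Take $v$ as in (\ref{eq:far}). Some $u \in U_v$ has been inserted between $x'$ and $y'$, and it is not open because $u \in K \sd K'$. This is a contradiction. So Lemma \ref{lem:chain} applied to $\Gamma'$ gives the desired distribution.
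\end{proof}

\subsection{Arity}

We can now prove our main result.

\begin{theorem}\label{the:gap}
Let $R$ be a $c$-sound property with $k$ placeholders and $q$ antecedents. If $R$ is $c$-derivable, then $a_c(R,n)=2$ for all $n$. Otherwise, for all $n$,
\[
\lfloor n/k \rfloor - 2k \; < \; a_c(R,n) \; \leq \; \max\{2, qn^2/4\}.
\]
\end{theorem}

\begin{proof}
If $\E$ is $(c,2)$-closed, then $m(\E)$ satisfies CI0-$c$ by Lemma \ref{lem:bijection}. Hence it satisfies every $c$-derivable property, since we can substitute sets for the placeholders throughout the derivation.

For the upper bound, take an instance of $R$ whose antecedents are in $m(\E)$. By the last part of Lemma \ref{lem:bijection}, each antecedent follows from at most $n^2/4$ triplets in $\E$. So each elementary triplet dominated by the consequent follows by a $c$-sound rule from at most $qn^2/4$ triplets in $\E$.

For the lower bound, let $t = \lfloor n/k \rfloor$. We may assume that $t-2k \geq 2$. Let $\M$ be the CI0-$c$ closure of the antecedents of $R$ over its placeholders. It does not contain the consequent. Split the $n$ variables into $k$ groups of size at least $t$, and let $\E$ be the blow-up of $\M$. By Theorem \ref{the:blowup}, $\E$ is $(c,t-2k)$-closed and $m(\E)$ violates the instance of $R$ that substitutes the groups for the placeholders.
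\end{proof}

The following theorem shows that neither order of growth above can be improved. The witnesses are the properties in Example \ref{ex:properties}.

\begin{theorem}\label{the:tight}
For every $c$ and all $n \geq 4$,
\[
\lfloor n/4 \rfloor - 8 < a_c(R_1,n) \leq n \qquad \text{and} \qquad \lfloor n/4 \rfloor^2 \leq a_c(R_2,n) \leq n^2/2.
\]
\end{theorem}

\begin{proof}
\underline{Proof for $R_1$}

The lower bound is Theorem \ref{the:gap}. For the upper bound, let $\E$ be $(c,n)$-closed, and let the antecedents of an instance be in $m(\E)$. Order $A$, take $x \in A$, and let $A'$ be its predecessors. By CI1, $m(\E)$ contains $x \ci B | CA'$, $x \ci C | DA'$ and $x \ci D | BA'$. By Lemma \ref{lem:bijection}, these follow from $|B|+|C|+|D| \leq n$ triplets in $\E$. By Example \ref{ex:properties}, they soundly imply $x \ci C | BA'$, which is therefore in $m(\E)$. Combining these triplets for all $x \in A$ by CI1 gives $A \ci C | B$.

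\medskip
\noindent\underline{Proof for $R_2$}

By Lemma \ref{lem:bijection}, the antecedents of an instance amount to $2|A||B| + 2|C||D| \leq n^2/2$ elementary triplets. This gives the upper bound.

For the lower bound, split the variables into sets $A$, $B$, $C$ and $D$ of size at least $t = \lfloor n/4 \rfloor$. Let $\E$ consist of the elementary triplets dominated by the four antecedents. Then $m(\E)$ violates $R_2$, so it suffices to show that $\E$ is $(c,t^2-1)$-closed. Let $\A \subseteq \E$ with $|\A| < t^2$. Call a pair of variables \emph{unused} if it is not the pair of endpoints of any triplet in $\A$. Only pairs in $A \times B$ or $C \times D$ can be used, and each of these two products contains an unused pair.

Let $\tau = x \ci y | K$ be outside $\E$. If the pair $xy$ is unused, then the chain $x,y$ connects $\tau$ and no triplet in $\A$. Otherwise, we choose an unused pair $uu'$ as follows, where $K$ is said to cut a set if it contains some but not all of its elements.
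\begin{itemize}
\item Let $x \in A$ and $y \in B$. Then $K \cap CD$ is neither $\emptyset$ nor $CD$. If $K$ cuts $C$ or $D$, take $u$ and $u'$ in that set with exactly one of them in $K$. Otherwise, $K \cap CD$ is $C$ or $D$, and we take an unused pair in $C \times D$.

\item Let $x \in C$ and $y \in D$. Then $K \cap AB$ is neither $A$ nor $B$. If $K$ cuts $A$ or $B$, take $u$ and $u'$ in that set with exactly one of them in $K$. Otherwise, $K \cap AB$ is $\emptyset$ or $AB$, and we take an unused pair in $A \times B$.
\end{itemize}
In every case, $K' \cap uu' \neq K \cap uu'$ for all $x \ci y | K'$ in $\E$. Consider the chain of singletons $x,u,u',y$, where the variables in $K$ are parity blocks and the others are copy blocks. It connects $\tau$. Among its six pairs of variables, only $xy$ is used, and for each $x \ci y | K'$ in $\E$ one of $u$ and $u'$ is not open. So it connects no triplet in $\A$.

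In all cases, Lemma \ref{lem:chain} gives a distribution in $\PP_c$ that satisfies $\A$ and violates $\tau$.
\end{proof}

\subsection{Forbidden Minors}

Given a semigraphoid $\mathcal{N}$ and disjoint sets $X$ and $C$, the \emph{minor} of $\mathcal{N}$ over $X$ with context $C$ consists of the triplets $I \ci J | K$ over $X$ such that $I \ci J | KC$ is in $\mathcal{N}$ \cite{Matus1997}. A \emph{forbidden minor} of a class is a semigraphoid outside the class whose minors over fewer variables are all in the class. Conditions on minors of bounded size need not be rules. For instance, they may have disjunctive consequents. The following theorem shows that they do not help either, and it characterizes CI0-$c$ in purely probabilistic terms.

\begin{theorem}\label{the:minors}
A model satisfies CI0-$c$ if and only if, for every $b$, it is a factor of a semigraphoid whose minors over at most $b$ variables are all induced by distributions in $\PP_c$.

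Consequently, let $\mathcal{C}$ be a class of models satisfying CI0-$c$ that contains the models induced by $\PP_c$ and is closed under minors and factors. Then either $\mathcal{C}$ contains every model satisfying CI0-$c$, or it has forbidden minors over arbitrarily many variables.
\end{theorem}

\begin{proof}
For the if part, take $b=3$. Every instance of ci1-3 lies in a minor over three variables. So the semigraphoid satisfies CI0-$c$ by Lemma \ref{lem:bijection}, and so do its factors.

For the only if part, let $\M$ satisfy CI0-$c$ over $k$ variables, and let $\E$ be its blow-up with groups of size $\max\{2k+2, b+1\}$. By Theorem \ref{the:blowup} and Lemma \ref{lem:bijection}, $m(\E)$ satisfies CI0-$c$ and has $\M$ as a factor. Consider its minor over $X$ with context $C$, where $|X| \leq b$. Choose $u_v \in W_v \setminus X$ for each $v$, and let $L = \{v : u_v \in C\}$. Suppose that $I \ci J | H$ is in $\M$ and that $W_I \ci W_J | W_H$ dominates some $x \ci y | KC$ with $xyK \subseteq X$. Then $W_H \setminus X \subseteq C \subseteq W_{IJH}$, and hence $H \subseteq L \subseteq IJH$. Therefore, the triplet
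\[
W_I \cap X \ci W_J \cap X \,|\, W_H \cap X
\]
is in the minor, dominates $x \ci y | K$, and has pivot $W_L \cap X$. The minor satisfies CI0-$c$, so it is the CI0-$c$ closure of these triplets. Theorem \ref{the:pivot} applies.

Finally, suppose that the forbidden minors of $\mathcal{C}$ have at most $b$ variables. Then $m(\E)$ has none of them as a minor, so it is in $\mathcal{C}$, and so is its factor $\M$.
\end{proof}

For $c=1$, this covers the discrete models and the semimatroids treated in \cite{Matus1997}, since both satisfy $R_1$. It also covers finitely axiomatized classes, such as the semigraphoids that satisfy $R_1$ in every context. For $c=3$, it shows that every compositional graphoid is a factor of a gaussoid \cite{LM}. Hence the additional gaussoid axiom, weak transitivity for singletons, entails no property of sets of variables beyond CI0-3.

\section{Discussion}\label{sec:discussion}

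We have shown that the three bijections in \cite{Matus1992,Pena} go as far as is possible for their respective families of distributions. Among the sound properties, those that can be enforced by sound elementary rules of bounded length, or even of length $o(n)$, are exactly the consequences of CI0-1/CI0-2/CI0-3. Elementary triplets can still store models that satisfy further properties. However, applying those properties requires rules whose length grows with the number of variables, quadratically in the case of $R_2$.

Our bounds concern the length of the rules, and they are not lower bounds on the running time of arbitrary closure algorithms. We have not determined whether the arity of a property can lie strictly between the linear and quadratic orders. It would be interesting to settle this, and to characterize the properties of linear arity as Theorem \ref{the:gap} characterizes those of bounded arity.

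\begin{thebibliography}{99}

\bibitem{BBS} T. Boege, J. H. Bolt and M. Studen\'y. Self-adhesivity in lattices of abstract conditional independence models. arXiv:2402.14053, 2024.

\bibitem{GPP} D. Geiger, A. Paz and J. Pearl. Axioms and algorithms for inferences involving probabilistic independence. \emph{Information and Computation}, 91:128--141, 1991.

\bibitem{GP} D. Geiger and J. Pearl. Logical and algorithmic properties of conditional independence and graphical models. \emph{The Annals of Statistics}, 21:2001--2021, 1993.

\bibitem{ISN} M. Ito, A. Saito and T. Nishizeki. Secret sharing scheme realizing general access structure. In \emph{Proceedings of IEEE Globecom}, pages 99--102, 1987.

\bibitem{LM} R. Ln\v{e}ni\v{c}ka and F. Mat\'u\v{s}. On Gaussian conditional independence structures. \emph{Kybernetika}, 43:327--342, 2007.

\bibitem{Malvestuto} F. M. Malvestuto. A unique formal system for binary decompositions of database relations, probability distributions, and graphs. \emph{Information Sciences}, 59:21--52, 1992.

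\bibitem{Matus1992} F. Mat\'u\v{s}. Ascending and descending conditional independence relations. In \emph{Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes}, pages 189--200, 1992.

\bibitem{Matus1997} F. Mat\'u\v{s}. Conditional independence structures examined via minors. \emph{Annals of Mathematics and Artificial Intelligence}, 21:99--128, 1997.

\bibitem{Matus2004} F. Mat\'u\v{s}. Towards classification of semigraphoids. \emph{Discrete Mathematics}, 277:115--145, 2004.

\bibitem{Meek} C. Meek. Strong completeness and faithfulness in Bayesian networks. In \emph{Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence}, pages 411--418, 1995.

\bibitem{Pena} J. M. Pe\~na. Representing independence models with elementary triplets. arXiv:1612.01095, 2016.

\bibitem{RS} T. Richardson and P. Spirtes. Ancestral graph Markov models. \emph{The Annals of Statistics}, 30:962--1030, 2002.

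\bibitem{SL} K. Sadeghi and S. Lauritzen. Markov properties for mixed graphs. \emph{Bernoulli}, 20:676--696, 2014.

\bibitem{SW} Y. Sagiv and S. F. Walecka. Subset dependencies and a completeness result for a subclass of embedded multivalued dependencies. \emph{Journal of the ACM}, 29:103--117, 1982.

\bibitem{SGS} P. Spirtes, C. Glymour and R. Scheines. \emph{Causation, Prediction, and Search}. Springer, 1993.

\bibitem{Studeny1989} M. Studen\'y. Multiinformation and the problem of characterization of conditional independence relations. \emph{Problems of Control and Information Theory}, 18:3--16, 1989.

\bibitem{Studeny1992} M. Studen\'y. Conditional independence relations have no finite complete characterization. In \emph{Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes}, pages 377--396, 1992.

\bibitem{Studeny1997} M. Studen\'y. Semigraphoids and structures of probabilistic conditional independence. \emph{Annals of Mathematics and Artificial Intelligence}, 21:71--98, 1997.

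\bibitem{Studeny2021} M. Studen\'y. Conditional independence structures over four discrete random variables revisited: Conditional Ingleton inequalities. \emph{IEEE Transactions on Information Theory}, 67:7030--7049, 2021.

\bibitem{Sullivant} S. Sullivant. Gaussian conditional independence relations have no finite complete characterization. \emph{Journal of Pure and Applied Algebra}, 213:1502--1506, 2009.

\end{thebibliography}

\end{document}
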